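# Refitted dimension-reduced tests for Cox's model: a short proof of the chi-square limits under explicit conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang (2025) tests linear hypotheses in a high-dimensional Cox model by screening nuisance variables on one half of the sample, refitting on the other, and exchanging the halves. The main theorem there gives chi-square approximations for the refitted likelihood ratio, Wald and score statistics, under the null and local alternatives, when the true model has dimension $o(n^{1/3})$. We give a short, self-contained proof that allows the number of constraints to diverge.

Three conditions of that theorem are cited but never stated. We therefore work under the conditions that its proof uses, written out for Cox's model, and with the same local maximizer of the penalized likelihood. They include a tuning parameter above the noise level, a minimum signal size, negligible penalty bias, and moment and smoothness bounds. These conditions force exact variable selection, so the theorem follows from one expansion in a fixed model and Lindeberg's method. A two-covariate example shows that the conditions printed in the original do not suffice by themselves.

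**Key words and phrases:** Cox model, cross-fitting, Lindeberg's method, partial penalization, Wilks phenomenon

## 1 Introduction

Consider $n$ independent, identically distributed subjects with hazard $\lambda_0(t)\exp\{\theta^\top w(t)\}$. The parameter $\theta=(\beta^\top,\gamma^\top)^\top$ consists of a sparse nuisance vector $\beta\in\mathbb R^{p_n}$ and a target $\gamma\in\mathbb R^{q_n}$. Given $\gamma^\circ$ and a matrix $A$ of full row rank $m=m_n$, the problem is to test

$$H_0:A(\gamma-\gamma^\circ)=0\quad\text{against}\quad H_a:A(\gamma-\gamma^\circ)\ne0,$$

where $p_n$ may grow faster than every power of $n$.

For generalized linear models, Shi et al. (2019) treated this problem by penalizing only the nuisance coefficients, and Jacobson (2024) analyzed their tests through oracle estimators. Hong et al. (2024) proposed a dimension-reduced likelihood ratio test for quasi-likelihood models. Tang (2025) formulated the dimension-reduced partial likelihood ratio (DR-PLR) test for Cox's model, with refitted versions in the spirit of Fan, Guo and Hao (2012). The main result there, Theorem 6 with its null case Theorem 5, gives the limiting laws of the refitted statistics.

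Tang's argument bounds the size of the selected model through sparse eigenvalues and develops seven lemmas in models of random dimension. It then compares the dependent halves with oracle versions, separately for fixed and diverging $m$, and applies the Berry–Esseen theorem of Bentkus (2004). We know of no other proof for Cox's model. Ours has three steps.

1. Near the true parameter, every coordinate of the score is too small to overcome the penalty. Hence the selected model is exactly the true one.
2. In that fixed model, the three statistics are built from the same Lagrange multiplier, up to a vector of norm $o_P(1)$.
3. The square root of each statistic is thus close to the norm of a shifted sum of independent vectors. Lindeberg's method handles this norm for all $m$ at once.

The hypotheses require some care. Tang's theorem cites conditions (A1)–(A5), (B1), (B2) and (B4), but the last three are never stated. Its proof also uses restrictions on the tuning parameter that are absent from the printed list. Proposition 1 shows that the conclusion is false under the printed conditions alone. We prove the full conclusion, at the original growth rates, under the conditions that the original proof uses. Appendix I states them and locates each use. We have not had access to the full text of Hong et al. (2024), and make no comparison with their conditions.

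The tools are classical. Step 1 is the sign-of-derivative argument of Fan and Li (2001); see also Fan and Lv (2011). Reduction to an oracle model is also the strategy of Shi et al. (2019) and Jacobson (2024). Step 2 combines concavity, as in Andersen and Gill (1982) and Hjort and Pollard (1993), with the multiplier calculation of Aitchison and Silvey (1958). The decomposition of the score follows Bradic, Fan and Jiang (2011). Step 3 goes back to Lindeberg (1922), whose method Xu, Zhang and Wu (2019) applied to squared norms. Our contribution is to show that these tools suffice, with a short moment calculation for the Cox risk sets.

Sections 2 and 3 state the results for the DR-PLR and refitted tests. Section 4 discusses over-selection and is not needed for them. Conditions and proofs are in the appendices. Equation labels such as (A.12) always refer to Tang (2025).

## 2 DR-PLR testing for Cox's model

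### 2.1 The test statistic

Let $N_i$ count the observed failure of subject $i$ on $[0,\tau]$, and let $Y_i$ be the at-risk indicator. Both $Y_i$ and the covariate process $w_i$ are predictable and locally bounded. Let $\theta^*$ be the true parameter, let $\Lambda_0$ be the cumulative baseline hazard, and put

$$\pi_i(t)=Y_i(t)e^{\theta^{*\top}w_i(t)},\qquad M_i(t)=N_i(t)-\int_0^t\pi_i\,d\Lambda_0 .$$

Under independent censoring the $M_i$ are orthogonal martingales. The law of a subject may depend on $n$. Integrals without limits are over $[0,\tau]$.

Take a sample of size $N$, either the whole sample or one half. Its log partial likelihood is the concave function

$$Q(\theta)=\sum_{i=1}^N\int\Big\{\theta^\top w_i-\log\sum_{l=1}^NY_le^{\theta^\top w_l}\Big\}\,dN_i .$$

Write

$$U=\nabla Q,\qquad \hat I(\theta)=-N^{-1}\nabla^2Q(\theta)=N^{-1}\sum_i\int V(\theta,t)\,dN_i(t).$$

Here $V(\theta,t)$ is the covariance matrix of the $w_i(t)$ under weights proportional to $Y_i(t)e^{\theta^\top w_i(t)}$.

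Let $D$ index the coordinates of $\gamma$. A *working model* is an index set $J'\supseteq D$. In this model, $\hat\theta_a$ maximizes $Q$ over vectors supported on $J'$, and $\hat\theta_0$ does so subject to $H_0$. The test has two stages.

(i) *Screening.* Find a local maximizer $\tilde\theta$ of

$$F(\theta)=N^{-1}Q(\theta)-\sum_{j=1}^{p_n}p_{\lambda_n}(|\beta_j|),$$

and set $\hat J=D\cup\{j:\tilde\beta_j\ne0\}$.

(ii) *Testing.* With the whole sample used at both stages, compute $T_{n,2}=2\{Q(\hat\theta_a)-Q(\hat\theta_0)\}$ in the model $\hat J$.

A quantity is set to zero if a fit or an inverse needed to define it does not exist.

### 2.2 Large-sample theory

**Notation.** Let $S$ be the support of $\beta^*$. Put $J=S\cup D$, $d=|J|$, $r_n=p_n+q_n\ge2$ and $\Delta_n=A(\gamma^*-\gamma^\circ)$. As in Tang's theorem, we assume throughout that

$$d=o(n^{1/3}),\qquad \|AA^\top\|+\|(AA^\top)^{-1}\|=O(1),\qquad \|\Delta_n\|=O(\sqrt{m/n}). \tag{1}$$

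The null hypothesis is the case $\Delta_n=0$. Define

$$s^{(0)}(t)=E\pi_i(t),\qquad e(t)=\frac{E\{\pi_i(t)w_i(t)\}}{s^{(0)}(t)},\qquad u_i=w_i-e,\qquad \varepsilon_i=\int u_i\,dM_i .$$

For a working model $J'$, let $B_{J'}=(0,A)$ have $|J'|$ columns, and put

$$\Sigma_{J'}=\operatorname{Cov}(\varepsilon_{i,J'}),\qquad \Gamma_{J'}=B_{J'}\Sigma_{J'}^{-1}B_{J'}^\top .$$

We write $B,\Sigma,\Gamma$ when $J'=J$.

Let $\Psi_{m,\eta}$ be the distribution function of the noncentral law $\chi_m^2(\eta^2)$. The notation $T\overset a\sim\chi_m^2(\eta_n^2)$ means that $\sup_x|P(T\le x)-\Psi_{m,\eta_n}(x)|\to0$. If $\eta_n$ is random, the convergence is in probability.

Since $F$ need not be concave, its local maximizer must be specified. Although Tang writes an arg max, the estimator analyzed in Lemma 4 there is a local maximizer in

$$\mathcal N=\{\theta:\|(\theta-\theta^*)_J\|\le a_n,\ \|\theta_{J^c}\|_1\le a_n'\},\qquad a_n=\kappa_n\sqrt{\frac dn},\quad a_n'=\frac{\kappa_n\min(d,\log r_n)}{n\lambda_n},$$

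where $\kappa_n\to\infty$ slowly. Accordingly, $\tilde\theta$ denotes any local maximizer that lies in $\mathcal N$ with probability tending to one.

**Theorem 1.** *Assume (1) and conditions (A1)–(A4), (W1)–(W4) of Appendix I. For $N=n$ and for $N=n/2$, with probability tending to one, $F$ has a local maximizer in $\mathcal N$, and every local maximizer in $\mathcal N$ gives $\hat J=J$.*

**Remark 1.** Tang derives a bound of $O_P(d)$ on the number of false inclusions, and invokes a further condition (A6) to remove them. Theorem 1 shows that the assumptions used for the bound already remove them. We do not assume (A6), which requires $\lambda_n$ to exceed $n^{-1/2}$ by a power of $n$. For example, our tuning conditions allow SCAD with $\lambda_n=n^{-1/2}\log n$ when $p_n=n$ and both $d$ and the nonzero nuisance coefficients are fixed.

**Theorem 2.** *Under the assumptions of Theorem 1,*

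$$T_{n,2}\overset a\sim\chi_m^2(\eta_{n,o}^2),\qquad \eta_{n,o}^2=n\Delta_n^\top\Gamma^{-1}\Delta_n .$$

This is the conclusion of Tang's Theorems 2(ii) and 3(ii).

## 3 Refitted tests

### 3.1 The refitted statistics

Split the sample, independently of the data, into halves of size $N=n/2$. For $k=1,2$, let $\hat J_k$ be the model selected on the half other than $k$. Fit $\hat\theta_a$ and $\hat\theta_0$ on half $k$ in the model $J'=\hat J_k$. With $\hat\Gamma(\theta)=B_{J'}\hat I_{J'}(\theta)^{-1}B_{J'}^\top$, define

$$\begin{aligned}
\zeta_k^{\rm L}&=\sqrt N\,\hat\Gamma(\hat\theta_a)^{1/2}(AA^\top)^{-1}B_{J'}\hat I_{J'}(\hat\theta_a)(\hat\theta_a-\hat\theta_0)_{J'},\\
\zeta_k^{\rm W}&=\sqrt N\,\hat\Gamma(\hat\theta_a)^{-1/2}A(\hat\gamma_a-\gamma^\circ),\\
\zeta_k^{\rm S}&=N^{-1/2}\,\hat\Gamma(\hat\theta_0)^{1/2}(AA^\top)^{-1}B_{J'}U_{J'}(\hat\theta_0).
\end{aligned}$$

The refitted likelihood ratio, Wald and score statistics are

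$$T_{n,\bullet}=\tfrac12\|\zeta_1^\bullet+\zeta_2^\bullet\|^2,\qquad \bullet\in\{{\rm L,W,S}\}.$$

The first is Tang's equation (16). The other two appear in the proof of Lemma 11 there.

### 3.2 Asymptotic distributions

**Theorem 3 (main theorem).** *Under the assumptions of Theorem 1, each $T\in\{T_{n,\rm L},T_{n,\rm W},T_{n,\rm S}\}$ satisfies*

$$T\overset a\sim\chi_m^2(\eta_{n,\rm L}^2),\qquad \eta_{n,\rm L}^2=\frac n4\Big\|\sum_{k=1}^2\Gamma_{\hat J_k}^{-1/2}\Delta_n\Big\|^2,$$

*and $P(\eta_{n,\rm L}=\eta_{n,o})\to1$. In particular, $T\overset a\sim\chi_m^2$ under $H_0$.*

**Remark 2.** Tang defines the noncentrality parameters through the expected information $E\hat I_{J'}(\theta^*)$ in place of $\Sigma_{J'}$. We prove the approximations in Theorems 2 and 3 for both definitions. The dispersion factor $\phi$ in Tang's formula equals one for Cox's model.

**Remark 3.** The proof approximates $\sqrt T$ within $o_P(1)$, and hence $T$ within $o_P(\sqrt m)$. This matters when $m\to\infty$, because $\chi_m^2$ has standard deviation $\sqrt{2m}$. The remainder $o_P(m)$ in (A.16) is not small enough in that case.

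## 4 Over-selection

Given the opposite half, each refitted vector is computed in a fixed model. This does not make the two vectors independent, and some restriction on the screening step is necessary.

**Proposition 1.** *Let $p_n=q_n=1$, $A=1$, $\gamma^\circ=0$ and $\theta^*=0$. Let $\lambda_0\equiv1$, with censoring only at $\tau=1$. Let the two covariates be time-independent, bounded and centered, with variances $(1-\exp(-1))^{-1}$ and correlation $\varrho\in(0,1)$. Screen with the lasso at $\lambda_n=c\sqrt{2(1-\varrho^2)/n}$, where $c>0$. Then each refitted statistic converges in distribution to a law with second moment*

$$3+6\varrho^4c^2\varphi(c)^2,$$

*where $\varphi$ is the standard normal density. This law is not $\chi_1^2$.*

The example satisfies Tang's printed conditions (A1)–(A5), with the true model read as $J$. It misses no true variable and includes at most one false variable. What fails is the lower bound on $\lambda_n$ in (W1). He and Yan (2026) find non-normal limits of the same kind for cross-fitted heterogeneity tests, and Fava (2026) studies cross-fold dependence more generally.

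Our proof does extend to false inclusions that cost little information about the tested contrasts.

**Proposition 2.** *Assume (1), (A2) and (A3). Let $\mathcal J_n$ be a nonrandom family of supersets of $J$, including $J$, of size $O(d)$. Suppose that (A4) and (W4) hold along every sequence of sets in $\mathcal J_n$, with common constants. Let $\hat J_k$ be any function of the half other than $k$. If, for $k=1,2$,*

$$P(\hat J_k\in\mathcal J_n)\to1\quad\text{and}\quad m\|\Gamma_{\hat J_k}-\Gamma\|=o_P(1),$$

*then each refitted statistic satisfies $T\overset a\sim\chi_m^2(\eta_{n,\rm L}^2)$.*

## Appendix I. Notation and conditions

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Stochastic orders for vectors and matrices refer to $\|\cdot\|$. An index set as a subscript selects a subvector or principal submatrix. Constants $C$ do not depend on $n$. Put

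$$\bar\pi=N^{-1}\sum_i\pi_i,\qquad \bar u=\frac{\sum_i\pi_iu_i}{\sum_i\pi_i},\qquad \bar M=\sum_iM_i,\qquad d\bar\Lambda=N\bar\pi\,d\Lambda_0,$$

with $0/0=0$. Conditions on sample quantities are imposed for both $N=n$ and $N=n/2$.

The first four conditions are the parts we need of Tang's printed (A1)–(A4). We take the population risk-set functions to be expectations and the true model to be $J$.

**(A1)** The penalty $p_{\lambda_n}$ is nondecreasing, concave and continuously differentiable on $[0,\infty)$.

**(A2)** For all $t$ and $j$, $C^{-1}\le s^{(0)}(t)\le C$ and $E\{\pi_i(t)w_{ij}(t)^2\}\le C$. Also $\Lambda_0(\tau)\le C$ and $\sup_t\|\bar u(t)\|_\infty=O_P(1)$.

**(A3)** $E|\varepsilon_{ij}|^l\le l!\,C^l$ for all $j$ and all integers $l\ge2$.

**(A4)** The eigenvalues of $\Sigma$ lie in $[C^{-1},C]$.

The next four conditions are taken from Tang's proof. Let $b_n=\frac12\min_{j\in S}|\beta_j^*|$. Requirements involving $b_n$ are void if $S$ is empty.

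**(W1)** $\sqrt{(d+\log r_n)/n}=o(\lambda_n)$ and $\log r_n=O(n)$. For some constant $c_1>0$, $p'_{\lambda_n}\ge c_1\lambda_n$ on $[0,\lambda_n]$.

**(W2)** $\sqrt{d/n}=o(b_n)$ and $p'_{\lambda_n}(b_n)=O(n^{-1/2})$.

By (1), (W1) and (W2), we can and do take $\kappa_n\to\infty$ so slowly that $a_n=o(\min\{\lambda_n,b_n,d^{-1/2}\})$. Condition (W1) also gives $a_n'=o(a_n)$.

**(W3)** Uniformly in $\theta\in\mathcal N$ and $v\in\mathbb R^{r_n}$,

$$v^\top\hat I(\theta)v\le O_P(1)\,(\|v_J\|^2+\|v_{J^c}\|_1^2).$$

**(W4)** (a) $E[\pi_i(t)^2\{1+w_{ij}(t)^4\}]\le C$ for all $t$ and all $j\in J$.

(b) $\max_{j\in J}\|\partial\hat I_J(\theta)/\partial\theta_j\|=O_P(1)$, uniformly over $\theta$ supported on $J$ with $\|\theta-\theta^*\|\le a_n$.

Each enters the proof of Tang's Theorem 6 without any appeal to (A6):

| Condition | Where Tang uses it |
|---|---|
| (W1) | Before (A.10) and (A.12), attributed to (A1). The bound on $\log r_n$ covers the growth regime in Tang's introduction. |
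| (W2) | In the proof of Lemma 4(ii), in the choice of neighborhood and before (A.53). |
| (W3) | In (A.11), attributed to (A3). It is displayed in (A.22) and (A.31). |
| (W4) | In (A.54) and (A.58), attributed to (B1). |

Several of those displays are written for generalized linear models, so (W3) and (W4) are translations. In particular, (A.54) bounds the variances of the independent summands of the Hessian. The Cox Hessian is built from three risk-set sums, and (W4)(a) bounds the second moments of their summands. We do not need (A5) or the Lyapunov condition that Tang calls (B2). No step of the original proof invokes (B4).

**Remark 4.** Suppose that the covariates are uniformly bounded and $\sup_tE\pi_i(t)^2\le C$. Then (W3) and (W4) follow from the other conditions.

Indeed, (W4)(a) is immediate, so Lemma 1(iii) below gives $\|\hat I_J(\theta^*)\|=O_P(1)$. Since $\|\theta-\theta^*\|_1\to0$ uniformly on $\mathcal N$, the normalized risk-set weights eventually change by a factor of at most two there. Thus $\hat I(\theta)\preceq2\hat I(\theta^*)$. Together with the boundedness of the entries of $\hat I$, this gives (W3). Finally, $\partial V/\partial\theta_j$ is a third central moment, so $|v^\top(\partial\hat I/\partial\theta_j)v|\le Cv^\top\hat Iv$. This gives (W4)(b).

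## Appendix II. Proofs of theorems

We use four textbook facts.

- *Bernstein's inequality.* Independent centered variables with moments as in (A3) satisfy $P(|\sum_{i=1}^NX_i|>x)\le2\exp[-x^2/\{C(N+x)\}]$.
- *The martingale isometry.* For predictable $f$, $E(\int f\,d\bar M)^2=E\int f^2\,d\bar\Lambda$ when the right side is finite.
- *The exponential supermartingale.* For bounded predictable $f$, $E\exp\{\int f\,d\bar M-\int(e^f-1-f)\,d\bar\Lambda\}\le1$.
- *Burkholder's inequality.* A martingale $X$ starting at zero, with quadratic variation $[X]$, satisfies $E[X]_\tau^2\le CEX_\tau^4$.

We also use that inversion and the square root are Lipschitz, in operator norm, on symmetric matrices with eigenvalues at least $C^{-1}$. For inversion this follows from $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$. For the square root, a unit eigenvector $v$ of $X^{1/2}-Y^{1/2}$ with eigenvalue $\alpha$ satisfies $v^\top(X-Y)v=\alpha\,v^\top(X^{1/2}+Y^{1/2})v$.

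The first two lemmas do not involve the penalty. In them $J$ may be any nonrandom set containing $S\cup D$, with $d=|J|$, and $\kappa_n$ any sequence tending to infinity.

**Lemma 1 (score and information).** *Assume (A2), (A3) and (W4)(a). Then:*

(i) $\|U(\theta^*)\|_\infty=O_P(\sqrt{n\log r_n})$, *provided* $\log r_n=O(n)$;

(ii) $N^{-1}E\|U_J(\theta^*)-\sum_i\varepsilon_{i,J}\|^2=O(d/\sqrt n)$;

(iii) $E\|\hat I_J(\theta^*)-\Sigma\|=O(d/\sqrt n)$.

**Proof.** Since $\sum_i\pi_i(u_i-\bar u)=0$,

$$U(\theta^*)=\sum_i\int(u_i-\bar u)\,dM_i=\sum_i\varepsilon_i-\int\bar u\,d\bar M. \tag{2}$$

(i) Bernstein's inequality and a union bound handle the first term. For the second, fix $K$ and consider the event

$$\mathcal E=\Big\{\sup_t\|\bar u(t)\|_\infty\le K,\ \bar\Lambda(\tau)\le Kn\Big\}.$$

By (A2), its probability is close to one when $K$ is large. Let $f$ be $\pm\bar u_j$ truncated at $\pm K$, and let $y=\sqrt{(\log r_n)/n}=O(1)$. Then $e^{yf}-1-yf\le C_Ky^2$. The exponential supermartingale for $yf$ and Markov's inequality give

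$$P\Big(\mathcal E,\ \pm\int\bar u_j\,d\bar M>x\sqrt{n\log r_n}\Big)\le r_n^{KC_K-x}.$$

Sum over $j$ and the two signs, and take $x$ large.

(ii) From here on, restrict all vectors and matrices to $J$. Condition (A2) bounds $\|e(t)\|_\infty$, so (W4)(a) gives, uniformly in $t$,

$$E(\pi_i^2\|u_i\|^{2l})\le Cd^l,\qquad l=0,1,2. \tag{3}$$

Put $\Phi=N^{-1}\sum_i\pi_iu_iu_i^\top$. Jensen's inequality gives $\bar\pi\|\bar u\|^2\le\operatorname{tr}\Phi$. Writing $s^{(0)}=\bar\pi+(s^{(0)}-\bar\pi)$, we obtain

$$s^{(0)}\bar\pi\|\bar u\|^2\le\|\bar\pi\bar u\|^2+|s^{(0)}-\bar\pi|\operatorname{tr}\Phi .$$

Both $\bar\pi\bar u$ and $s^{(0)}-\bar\pi$ are averages of independent centered terms. By (3) and Cauchy–Schwarz, the right side has mean $O(d/n+d/\sqrt n)$. Therefore

$$R:=E\int\bar\pi\|\bar u\|^2\,d\Lambda_0=O(d/\sqrt n).$$

By (2) and the isometry, the left side of (ii) equals $R$.

(iii) At $\theta^*$ we have $\bar\pi V=\Phi-\bar\pi\bar u\bar u^\top$. Also $\Sigma=\int E\Phi\,d\Lambda_0$. Hence

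$$\hat I_J(\theta^*)-\Sigma=N^{-1}\int V\,d\bar M+\int(\Phi-E\Phi)\,d\Lambda_0-\int\bar\pi\bar u\bar u^\top\,d\Lambda_0 .$$

The last term has expected norm at most $R$. The middle term has expected norm $O(d/\sqrt n)$, because (3) gives $E\|\Phi-E\Phi\|_F^2\le Cd^2/N$.

For the first term, $\|V\|_F\le\operatorname{tr}\Phi/\bar\pi$, so Cauchy–Schwarz gives $\bar\pi\|V\|_F^2\le N^{-1}\sum_i\pi_i\|u_i\|^4$. By the isometry, its mean squared Frobenius norm is at most

$$\frac1N E\int\|u_1\|^4\,dN_1\le\frac dN\sum_{j\in J}E\int u_{1j}^4\,dN_1 .$$

Because $N_1$ jumps at most once, $\int u_{1j}^4\,dN_1$ is the square of the quadratic variation of $\int_0^\cdot u_{1j}\,dM_1$. Its mean is at most $CE\varepsilon_{1j}^4\le C$, by Burkholder's inequality and (A3). The display is therefore $O(d^2/n)$. □

If (W4)(b) also holds, Lemma 1 gives

$$\|U_J(\theta^*)\|=O_P(\sqrt{nd}),\qquad \|\hat I_J(\theta)-\Sigma\|\le O_P(1)\Big(\frac d{\sqrt n}+\sqrt d\,\|\theta-\theta^*\|\Big), \tag{4}$$

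uniformly over $\theta$ supported on $J$ with $\|\theta-\theta^*\|\le a_n$.

**Lemma 2 (expansion in a fixed model).** *Assume (1), (A2)–(A4) and (W4). Fit the model $J$ on a sample of size $N$, and put*

$$\xi_i=\Gamma^{-1/2}B\Sigma^{-1}\varepsilon_{i,J},\qquad Z=N^{-1/2}\sum_{i=1}^N\xi_i+\sqrt N\,\Gamma^{-1/2}\Delta_n .$$

*Then each of $\zeta^{\rm L},\zeta^{\rm W},\zeta^{\rm S}$ equals $Z+o_P(1)$, and*

$$[2\{Q(\hat\theta_a)-Q(\hat\theta_0)\}]^{1/2}=\|Z\|+o_P(1).$$

**Proof.** By (1) and (A4), the eigenvalues of $\Gamma$ are bounded away from zero and infinity. For $\theta$ supported on $J$, write $h=\sqrt N(\theta-\theta^*)_J$ and $\mathcal L(h)=Q(\theta)-Q(\theta^*)$. Then $G=\nabla\mathcal L(0)=O_P(\sqrt d)$. Since $d/\sqrt n=o(d^{-1/2})$, (4) gives

$$-\nabla^2\mathcal L(h)=\Sigma+o_P(d^{-1/2}),\qquad \nabla\mathcal L(h)=G-\Sigma h+o_P(1), \tag{5}$$

uniformly on $\|h\|\le K\sqrt d$, for each fixed $K$.

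The null constraint reads $Bh=-\sqrt N\Delta_n$. It holds at $h^\circ=-\sqrt NB^\top(AA^\top)^{-1}\Delta_n$, which has norm $O(\sqrt d)$. By (5), $\mathcal L(h^\circ)=O_P(d)$, whereas on the sphere $\|h\|=K\sqrt d$,

$$\mathcal L(h)\le K\sqrt d\,\|G\|-K^2d/(2C)+o_P(d).$$

For large $K$, with probability close to one, $\mathcal L<\mathcal L(h^\circ)$ on this sphere. By concavity the same holds outside it. Thus the unconstrained and constrained maximizers $h_a$ and $h_0$ exist with probability tending to one, and both are $O_P(\sqrt d)$.

They satisfy $\nabla\mathcal L(h_a)=0$ and $\nabla\mathcal L(h_0)=B^\top\ell$ for a multiplier $\ell$. With $v=h_a-h_0$, (5) gives

$$\Sigma h_a=G+o_P(1),\qquad \Sigma v=B^\top\ell+o_P(1). \tag{6}$$

In particular, $v$ and $\ell$ are $O_P(\sqrt d)$. Apply $\Gamma^{-1/2}B\Sigma^{-1}$ to (6), and use $Bv=Bh_a+\sqrt N\Delta_n$ and Lemma 1(ii). This yields

$$\Gamma^{-1/2}Bv=Z+o_P(1),\qquad \Gamma^{1/2}\ell=Z+o_P(1). \tag{7}$$

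In this notation the three vectors are exactly

$$\zeta^{\rm W}=\hat\Gamma(\hat\theta_a)^{-1/2}Bv,\qquad \zeta^{\rm S}=\hat\Gamma(\hat\theta_0)^{1/2}\ell,\qquad \zeta^{\rm L}=\hat\Gamma(\hat\theta_a)^{1/2}(BB^\top)^{-1}B\hat I_J(\hat\theta_a)v .$$

By (5) and the Lipschitz property, replacing $\hat I_J$ and $\hat\Gamma$ by $\Sigma$ and $\Gamma$ changes each vector by $o_P(d^{-1/2})O_P(\sqrt d)=o_P(1)$. The first claim now follows from (6) and (7).

Finally, Taylor's formula at $h_a$ gives $2\{\mathcal L(h_a)-\mathcal L(h_0)\}=\|\Sigma^{1/2}v\|^2\{1+o_P(d^{-1/2})\}$. By (6), its square root is $\|\Sigma^{-1/2}B^\top\ell\|+o_P(1)=\|\Gamma^{1/2}\ell\|+o_P(1)$. Apply (7). □

**Lemma 3 (normal approximation of a norm).** *For each $n$, let $\xi_1,\dots,\xi_n$ be i.i.d. in $\mathbb R^m$, with mean zero, identity covariance and $E\|\xi_1\|^3=o(\sqrt n)$. Let $\mu_n$ be nonrandom, and put $X_n=n^{-1/2}\sum_i\xi_i+\mu_n$. If $T,\eta_n\ge0$ satisfy*

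$$\sqrt T=\|X_n\|+o_P(1),\qquad \eta_n=\|\mu_n\|+o_P(1),$$

*then $T\overset a\sim\chi_m^2(\eta_n^2)$.*

**Proof.** Let $g$ be standard normal in $\mathbb R^m$. For every $\mu$, the law of $\|g+\mu\|$ is a Poisson mixture of central chi laws $\chi_\nu$, $\nu\ge1$. The $\chi_\nu$ density is largest at $\sqrt{\nu-1}$, and by Stirling's formula its maximum tends to $\pi^{-1/2}$. Hence the density of $\|g+\mu\|$ is bounded by an absolute constant. By the triangle inequality,

$$\sup_x|\Psi_{m,\eta}(x)-\Psi_{m,\eta'}(x)|\le C|\eta-\eta'|,$$

so we may take $\eta_n=\|\mu_n\|$.

Fix $\delta>0$ and a smooth nonincreasing function $\psi$ equal to one on $(-\infty,0]$ and zero on $[1,\infty)$. For $x\ge\delta$, put $f_x(y)=\psi\{(\|y\|-x)/\delta\}$. This function is constant on $\|y\|\le\delta$. Along any unit direction, the $l$th derivative of the norm is at most $3\|y\|^{1-l}$ in absolute value, for $l=1,2,3$. So the third directional derivatives of $f_x$ are bounded by $C\delta^{-3}$, whatever $x$ and $m$.

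Replace the $\xi_i$ one at a time by independent copies of $g$. At each replacement, the Taylor terms of order at most two have the same expectation. Summing the remainders gives

$$\sup_{x\ge\delta}|Ef_x(X_n)-Ef_x(g+\mu_n)|\le\frac{C(E\|\xi_1\|^3+E\|g\|^3)}{\delta^3\sqrt n}\to0,$$

since $E\|g\|^3\le3m^{3/2}\le3E\|\xi_1\|^3$. Use this with $f_{x+\delta}$, and with $f_{x-2\delta}$ when $x\ge3\delta$. Uniformly in $x\ge0$, we obtain

$$P(\|g+\mu_n\|\le x-3\delta)-o(1)\le P(\sqrt T\le x)\le P(\|g+\mu_n\|\le x+2\delta)+o(1).$$

Apply the density bound and let $\delta\downarrow0$. □

**Proof of Theorem 1.** For $\theta\in\mathcal N$, put $\delta=\theta-\theta^*$. The matrix $\hat I$ is positive semidefinite. By the mean value theorem, Cauchy–Schwarz and (W3),

$$N^{-1}|U_j(\theta)-U_j(\theta^*)|\le\hat I_{jj}(\bar\theta)^{1/2}\{\delta^\top\hat I(\bar\theta)\delta\}^{1/2}=O_P(a_n),$$

uniformly in $j$ and $\theta$, where $\bar\theta$ lies between $\theta^*$ and $\theta$. With Lemma 1(i) and (W1), this shows that

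$$\sup_{\theta\in\mathcal N}N^{-1}\|U(\theta)\|_\infty<c_1\lambda_n$$

with probability tending to one. Work on this event, with $n$ large.

If $\theta\in\mathcal N$ has $\theta_j\ne0$ for some $j\notin J$, then $|\theta_j|\le a_n'\le\lambda_n$. By (W1), moving $\theta_j$ toward zero strictly increases $F$, and the point stays in $\mathcal N$. Therefore every local maximizer of $F$ relative to $\mathcal N$ is supported on $J$. Its coordinates in $S$ are nonzero, because $a_n<b_n$.

For existence, maximize $F$ over the compact set $\mathcal N$. The maximizer is supported on $J$, as just shown. For any $\theta$ supported on $J$ with $\|\delta\|=a_n$, Taylor's formula, (4) and concavity of the penalty give

$$F(\theta)-F(\theta^*)\le a_n\big\{N^{-1}\|U_J(\theta^*)\|+\sqrt d\,p'_{\lambda_n}(b_n)\big\}-\tfrac12a_n^2\{C^{-1}-o_P(1)\}.$$

The penalty term is absent if $S$ is empty. The first brace is $O_P(\sqrt{d/n})=o_P(a_n)$, so the right side is negative with probability tending to one. The maximizer is then interior to $\mathcal N$, and hence is a local maximizer of $F$. □

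**Proof of Theorems 2 and 3.** By Theorem 1, $P(\hat J=\hat J_1=\hat J_2=J)\to1$. Thus $P(\eta_{n,\rm L}=\eta_{n,o})\to1$. Moreover, replacing each statistic by its version in the fixed model $J$ changes its distribution function by $o(1)$, uniformly.

Let $Z^{(k)}$ be the vector $Z$ of Lemma 2 for half $k$. Then

$$\frac{Z^{(1)}+Z^{(2)}}{\sqrt2}=n^{-1/2}\sum_{i=1}^n\xi_i+\mu_n=:X_n,\qquad \mu_n=\sqrt n\,\Gamma^{-1/2}\Delta_n .$$

This is also the vector $Z$ for the whole sample. By Lemma 2, all four statistics $T_{n,2},T_{n,\rm L},T_{n,\rm W},T_{n,\rm S}$ satisfy $\sqrt T=\|X_n\|+o_P(1)$.

The $\xi_i$ are i.i.d., with mean zero and identity covariance. By (A3) and (A4),

$$E\|\xi_1\|^3\le C(E\|\varepsilon_{1,J}\|^4)^{3/4}\le Cd^{3/2}=o(\sqrt n).$$

Since $\|\mu_n\|=\eta_{n,o}$, Lemma 3 proves both theorems.

By Lemma 1(iii), replacing $\Sigma$ by $E\hat I_J(\theta^*)$ changes $\|\mu_n\|$ by $O(d/\sqrt n)\,O(\sqrt m)=o(1)$. Lemma 3 therefore also covers the definition in Remark 2. □

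**Proof of Proposition 1.** The matrix $\operatorname{Cov}(\varepsilon_i)$ has unit diagonal and off-diagonal entry $\varrho$. The dimension is fixed and the covariates are bounded, so Lemma 2 applies to both possible working models.

Let $(G_\beta,G_\gamma)$ be $N^{-1/2}U(0)$ on half $k$. The pair consisting of $G_\gamma$ and $(G_\beta-\varrho G_\gamma)/\sqrt{1-\varrho^2}$ converges in distribution to a standard normal pair $(X_k,X_k')$. The two pairs are independent.

With probability tending to one, the lasso criterion is strictly concave and has a maximizer. That maximizer has $\tilde\beta=0$ exactly when $|U_\beta(0,\hat\gamma)|\le N\lambda_n$, where $\hat\gamma$ maximizes $Q(0,\cdot)$. By (5) and (6),

$$N^{-1/2}U_\beta(0,\hat\gamma)=G_\beta-\varrho G_\gamma+o_P(1).$$

Lemma 2 and the continuous mapping theorem now show that the two refitted vectors converge jointly to

$$\zeta_k=\begin{cases}X_k,&|X'_{3-k}|\le c,\\ \sqrt{1-\varrho^2}\,X_k-\varrho X_k',&|X'_{3-k}|>c.\end{cases}$$

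Each $\zeta_k$ is standard normal. Changing the sign of $(X_1,X_1')$ changes the sign of $\zeta_1$ and fixes $\zeta_2$, so $E\zeta_1^3\zeta_2=E\zeta_1\zeta_2^3=0$. Given $(X_1',X_2')$, the variables $\zeta_1$ and $\zeta_2$ are independent, and

$$E(\zeta_k^2\mid X_1',X_2')=1+\varrho^2\{(X_k')^2-1\}\mathbf 1\{|X'_{3-k}|>c\}.$$

Since $\int_{|x|>c}(x^2-1)\varphi(x)\,dx=2c\varphi(c)$, we get $E\zeta_1^2\zeta_2^2=1+4\varrho^4c^2\varphi(c)^2$. The limit $(\zeta_1+\zeta_2)^2/2$ therefore has second moment

$$\tfrac14(6+6E\zeta_1^2\zeta_2^2)=3+6\varrho^4c^2\varphi(c)^2 .$$

The second moment of $\chi_1^2$ is $3$. □

**Proof of Proposition 2.** Let $Z_{J'}^{(k)}$ be the vector of Lemma 2 for the model $J'$ on half $k$. The lemma holds along every sequence in $\mathcal J_n$, so its error probabilities tend to zero uniformly over $\mathcal J_n$. Conditioning on the opposite half gives $\zeta_k^\bullet=Z_{\hat J_k}^{(k)}+o_P(1)$.

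For fixed $J'\supseteq J$, the matrix $\Sigma_{J'}^{-1}\operatorname{Cov}(\varepsilon_{i,J'},\varepsilon_{i,J})$ is the coordinate inclusion of $\mathbb R^J$ in $\mathbb R^{J'}$. Hence

$$\operatorname{Cov}(B_{J'}\Sigma_{J'}^{-1}\varepsilon_{i,J'},\,B\Sigma^{-1}\varepsilon_{i,J})=\Gamma,$$

an identity familiar from Hausman (1978). For $J'\in\mathcal J_n$ it follows that

$$\begin{aligned}E\|Z_{J'}^{(k)}-Z_J^{(k)}\|^2&=2\operatorname{tr}(I_m-\Gamma_{J'}^{-1/2}\Gamma^{1/2})+N\|(\Gamma_{J'}^{-1/2}-\Gamma^{-1/2})\Delta_n\|^2\\&\le Cm\|\Gamma_{J'}-\Gamma\|.\end{aligned}$$

Markov's inequality, conditional on the opposite half, now gives $\zeta_k^\bullet=Z_J^{(k)}+o_P(1)$. The Lipschitz property gives $\eta_{n,\rm L}=\eta_{n,o}+o_P(1)$. Lemma 3 then applies as in the proof of Theorem 3. □
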